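\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\FF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\PP}{\mathbb P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\bH}{\mathbf H}
\newcommand{\1}{\mathbf 1}
\def\endpf{\hfill$\blacksquare$\medskip}

\title{Root-$n$ Estimation of Asymmetric Realized GARCH-It\^o Models with Heavy-Tailed Jumps}
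\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies estimation of the asymmetric realized GARCH-It\^o model from $n$ days with about $m$ noisy prices per day, when the jumps have only a finite $2b$-th moment, $b\in(1,2]$.
The known convergence rate is $n^{(1-b)/b}+m^{-1/4}$.
We show that heavy-tailed jumps slow down the estimation of the intercept only.
If the instantaneous variance is square integrable, the three slope parameters can be estimated at the rate $n^{-1/2}+m^{-1}\log^4m$ for every $b$.
The estimator has a centered, non-degenerate normal limit when $n=o(m^2/\log^8m)$, and it does not use $b$.
The intercept can be estimated at the rate $n^{(1-b)/b}+m^{-1/2}\log^3m$.
We also treat volatility with fewer moments, and prove that the exponents of $n$ are minimax over the model class considered.
\end{abstract}

\section{Introduction}\label{SEC-1}

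Risk measurement and asset allocation depend on how quickly a volatility shock dies out and how strongly volatility reacts to a fall in prices.
GARCH models \citep{engle1982,bollerslev1986} and their asymmetric versions \citep{glosten1993} summarize these features in a few coefficients.
High-frequency data carry much more information on the coefficients than daily returns do, but they contain micro-structure noise and price jumps.

GARCH-It\^o models \citep{kim2016,song2021} place a daily GARCH recursion inside a continuous-time price process, so that both kinds of data can be used together.
They are usually fitted by substituting a realized volatility estimator for the integrated volatility.
With $n$ days, $m$ observations per day, and finite fourth moments, \citet{song2021} obtained the rate $n^{-1/2}+m^{-1/4}$ and asymptotic normality when $n^2/m\to0$.
They noted that $n/m\to0$ is enough if the measurement errors are martingale differences.
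For a network model, \citet{song2026} recently obtained normality when $n=o(m)$ with noise and when $n=o(m^2)$ without noise, under high-level conditions on the measurement errors.

Returns often appear to have no fourth moment \citep{cont2001}.
\citet{kim2023} introduced the asymmetric realized GARCH-It\^o (ARGI) model, in which the jump sizes have only a finite $2b$-th moment, $b\in(1,2]$.
Its daily recursion has an intercept $\omega^g$ and three slopes $\gamma,\alpha^g,\beta^g$.
They applied the adaptive Huber regression of \citet{sun2020} to the daily total variation.
Their main theorem gives all four parameters the rate
\begin{equation}\label{old}
n^{(1-b)/b}+m^{-1/4},
\end{equation}
and it gives a normal limit with a bias term when $b>3/2$ and $n^{4(b-1)/b}/m\to0$.
Their truncation level depends on $b$, and the rate becomes arbitrarily slow as $b$ approaches one.
Moreover, for $b<2$ the limit has variance zero (Remark \ref{rem-deg}), so it provides no confidence intervals.
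We know of no later improvement of \eqref{old} for this model.

In this paper, we show that the slopes are not subject to either term of \eqref{old}.
Suppose that the heavy tails come from the jumps, in the sense that the instantaneous variance is square integrable.
We construct an estimator with the rates
\[
n^{-1/2}+m^{-1}\log^4m\quad\text{for }(\gamma,\alpha^g,\beta^g),\qquad
n^{(1-b)/b}+m^{-1/2}\log^3m\quad\text{for }\omega^g .
\]
For every $b$, the slope estimator has a centered normal limit with a positive definite, estimable covariance matrix, provided $n=o(m^2/\log^8m)$.
The prices are noisy, and the dependence between the volatility fluctuation and the price is unrestricted.
If the instantaneous variance has only $p\in[b,2]$ moments, the exponent of $n$ for the slopes becomes $(1-p)/p$.
Lower bounds show that the exponents $(1-p)/p$ and $(1-b)/b$ cannot be improved over our model class.
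Our conditions are not nested with those of \citet{kim2023}; Remarks \ref{rem-ass} and \ref{rem-comp} compare them.

The construction draws on several known ideas.
In linear regression with independent errors, a fixed Huber threshold biases only the intercept \citep{wang2021}.
This fails for daily total variations, whose errors depend on the state.
We recover it, up to a small error, by applying the threshold to very short pre-averaged returns; pre-averaging is due to \citet{jacod2009}, and for jump truncation see \citet{mancini2009}.
We use conditional moments of integrated volatility as in \citet{bollerslev2002} and lagged instruments as in \citet{hansen2014}.
To estimate the leverage coefficient, we use the relation between the third moment of a martingale and its covariance with its quadratic variation, which underlies realized skewness \citep{neuberger2012,choe2014}.
Returns need not have a third moment here.
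Our main technical step is a stopped and truncated form of this relation that holds with noise and jumps, has finite variance, and has a bias of order nearly $m^{-1}$.

Section \ref{SEC-2} describes the model.
Section \ref{SEC-3} defines the estimator and states the upper and lower bounds.
Section \ref{SEC-4} concludes, and the Appendix contains all proofs.

\section{Asymmetric realized GARCH-It\^o models}\label{SEC-2}

The log-price satisfies
\begin{equation}\label{price}
dX_t=\mu\,dt+\sigma_t\,dB_t+J_t\,dL_t .
\end{equation}
Relative to a filtration $(\FF_t)$, $B$ is a Brownian motion and the jumps form a Poisson random measure with a finite L\'evy measure $\nu$ on $\mathbb R\setminus\{0\}$.
We assume $\int x^2\nu(dx)<\infty$ and write
\[
\bar\mu=\mu+\int x\,\nu(dx),\quad r_d=X_d-X_{d-1},\quad IV_d=\int_{d-1}^d\sigma_t^2dt,\quad \Lambda_d=1+\sup_{d-1\le t<d}\sigma_t^2 .
\]
The process $\sigma^2$ is non-negative, adapted, and c\`adl\`ag.
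For $t=d-1+u$ with $0\le u<1$, it obeys
\begin{align}
\sigma_t^2&=S_{d-1}+\gamma u^2(\omega_1+S_{d-1})-u(\omega_2+S_{d-1})+\beta\int_{d-1}^t\sigma_s^2ds-\alpha(X_t-X_{d-1})+\xi_t,\label{intra}\\
S_d&=\omega+\gamma S_{d-1}+\beta\,IV_d-\alpha r_d,\qquad \omega=\gamma\omega_1-\omega_2,\label{state}
\end{align}
with positive parameters $\omega_1,\omega_2,\gamma,\alpha,\beta$.
Let $\cA_d$ be generated by $\FF_{d-}$ and the observation noise before time $d$, which is independent of $\FF_\infty$.
The presample information $\cA_0=\FF_{0-}$ includes $S_0$.
Write $E_d=E[\,\cdot\,|\cA_d]$.
Of the random fluctuation $\xi_t$ we require only integrability and
\begin{equation}\label{xi}
E_{d-1}\xi_t=0,\qquad d-1\le t<d .
\end{equation}

\begin{remark}
\citet{kim2023} take $\xi_t=\int_{d-1}^t\varphi_sdW_s$, where the Brownian motion $W$ may be correlated with $B$.
They also use a multiple of $(1-u)\int_{d-1}^t(W_s-W_{d-1})dW_s$, which is not a martingale.
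In both cases $S_d=\sigma_d^2$.
Condition \eqref{xi} covers both choices and puts no smoothness requirement on $\sigma$.
Theorem \ref{Thm-lower} shows that the equations have stationary solutions whose variance is non-negative with probability one.
\end{remark}

Define $v_0$ and $v_1$ on $[0,1]$ by
\[
v_0(u)=\gamma\omega_1u^2-(\omega_2+\alpha\bar\mu)u+\beta\int_0^uv_0,\qquad v_1(u)=1-u+\gamma u^2+\beta\int_0^uv_1 .
\]
The function $v_1$ is positive and depends only on $(\gamma,\beta)$.
Put
\begin{gather*}
\rho=\int_0^1v_1=\int_0^1e^{\beta(1-u)}(1-u+\gamma u^2)\,du,\\
\alpha^g=\rho\alpha,\qquad \beta^g=\rho\beta,\qquad \omega^g=\rho\omega+(1-\gamma)\Big\{\int_0^1v_0+\int x^2\nu(dx)\Big\}.
\end{gather*}
These are the GARCH parameters of \citet{kim2023}.
We call $\vartheta=(\gamma,\beta^g,\alpha^g)^\top$ the slopes.

\begin{proposition}\label{prop1}
(i) If $E\Lambda_d<\infty$ for all $d$, then
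\begin{equation}\label{profile}
E_{d-1}\sigma^2_{d-1+u}=v_0(u)+v_1(u)S_{d-1},
\end{equation}
and $h_d=E_{d-1}(r_d-\bar\mu)^2=E_{d-1}IV_d+\int x^2\nu(dx)$ satisfies
\begin{equation}\label{garch}
h_{d+1}=\omega^g+\gamma h_d+\beta^gIV_d-\alpha^gr_d .
\end{equation}
(ii) Let $p\in(1,2]$. If $\gamma+\beta^g<1$, $E|S_0|^p<\infty$, and $\sup_dE\sup_{d-1\le t<d}|\xi_t|^p<\infty$, then $\sup_dE\Lambda_d^p<\infty$.
\end{proposition}

The recursion \eqref{garch} is Proposition 1 of \citet{kim2023}.
Part (ii) shows that the model has two separate tail indices.
A jump enters the total variation through its square, but it enters $\sigma^2$ linearly.
Hence $\sigma^2$ is square integrable whenever the fluctuation is, however close $b$ is to one.
For example, the second fluctuation in the remark above has all moments, so it gives $p=2$.

\section{Estimation procedure}\label{SEC-3}

\subsection{A model setup}\label{SEC-3.1}

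We use days $1,\dots,n+1$.
On day $d$, prices are recorded at deterministic times $d-1+t_{d,j}$, where $0=t_{d,0}<\dots<t_{d,m_d}=1$.
The observations are
\[
Y_{d,j}=X_{d-1+t_{d,j}}+\epsilon_{d,j}.
\]
As in \citet{kim2023}, prices at integer times are exact, so $\epsilon_{d,0}=\epsilon_{d,m_d}=0$.
We drop $d$ from within-day quantities.
For $j<0$ and $j>m_d$, we extend $Y_j$, $t_j$, and $\epsilon_j$ by their end values.
Sums over $d$ run from $1$ to $n$, and a bar over a daily quantity denotes its average over these days.

\subsection{Model parameters estimation}\label{SEC-3.2}

Fix $T>0$.
Let $\chi$ be a smooth Huber score: it is odd and twice continuously differentiable, $\chi(x)=x$ for $|x|\le T$, $0\le\chi'\le1$, and $\chi$ is constant on $[2T,\infty)$.
Put $k=\lceil\log^2m\rceil$ and $\ell=m/k^2$.
On each day, define the local averages and the truncated price path
\[
\bar Y_l=\frac1k\sum_{j=l-k+1}^lY_j,\qquad \tilde Y_j=\frac1k\sum_{l=1}^j\chi(\bar Y_l-\bar Y_{l-k}).
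\]
The window is much shorter than the usual $\sqrt m$, and $T$ does not depend on $n$ or $m$.
The path $\tilde Y$ retains the diffusion and the small jumps, and it replaces large jumps by bounded ones.
Let $j_0=0$, $j_i=\max\{j:t_j\le i/4\}$ for $i=1,2,3$, and $j_4=m_d+2k$.
Define
\[
\bQ_d=\big((\tilde Y_{j_i}-\tilde Y_{j_{i-1}})^2\wedge\ell\big)_{i=1}^4,\qquad R_d=\max\{-\sqrt\ell,\min(\tilde Y_{j_4},\sqrt\ell)\}.
\]
Let $z_d\in[-1,1]$ be an observed $\cA_{d-1}$-measurable instrument, such as the previous day's return, rescaled and clipped.

We first estimate $\gamma$ and $\beta^g$.
Let $\bv(\gamma,\beta)\in\mathbb R^4$ contain the integrals of $v_1$ over the four quarters of $[0,1]$.
Given a compact rectangle $\Theta\subset(0,1)\times(0,\infty)$, set
\begin{equation}\label{step1}
\hat\bu=\frac1n\sum_d(z_d-\bar z)\bQ_d,\qquad
(\hat s,\hat\gamma,\hat\beta)\in\mathop{\arg\min}_{s\in\mathbb R,\,(\gamma,\beta)\in\Theta}|\hat\bu-s\,\bv(\gamma,\beta)|,\qquad
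\hat\beta^g=\hat\beta\rho(\hat\gamma,\hat\beta),
\end{equation}
where $|\cdot|$ is the Euclidean norm.

To estimate $\alpha^g$, we multiply \eqref{garch} by a bounded part of the return of day $d$.
We obtain this part by stopping $\tilde Y$ shortly after the price has moved by $T/2$, or shortly after mid-day if that comes first:
\[
\varsigma=j_2\wedge\min\{l\ge1:|\bar Y_l-Y_0|>T/2\},\qquad \iota=\varsigma+4k,\qquad \tau_d=t_\iota .
\]
For a trial value $x$ of the drift of $\tilde Y$, let
\begin{align*}
I_d(x)&=\tilde Y_\iota-x\tau_d,\qquad U_d=(\tilde Y_{4k}-\tilde Y_{2k})^2(\tilde Y_{6k}-\tilde Y_{4k}),\\
\Gamma_d(x)&=\tfrac13I_d(x)^3+I_d(x)\{R_d-x-I_d(x)\}^2+\tfrac43U_d .
\end{align*}
The statistic $\Gamma_d$ stands in for the unobserved product $I_d\,IV_d$, and $U_d$ corrects for skewness of the noise.
The remaining jumps add an unknown multiple of $\tau_d$ to the conditional mean of $\Gamma_d$.
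We remove it with the instrument $\tilde z_d=z_d-\sum_{d'}z_{d'}\tau_{d'}/\sum_{d'}\tau_{d'}$, and set
\begin{equation}\label{step2}
\hat G=\frac1n\sum_d\tilde z_dI_d(\bar R)r_d,\qquad
\hat\alpha^g=\frac1{n\hat G}\sum_d\tilde z_d\big\{\hat\beta^g\Gamma_d(\bar R)-I_d(\bar R)R_{d+1}^2\big\},
\end{equation}
with $\hat\alpha^g=0$ if $\hat G=0$.

Only the intercept needs an estimator of $IV_d$.
Divide the noisy observations of the day into consecutive blocks of $4\lfloor\sqrt m\rfloor$ observations, and discard the remainder.
Let $\Delta_i$ be the time from the end of block $i-1$ (the open, if $i=1$) to the end of block $i$.
Let $A_i$ be the mean of the odd-numbered prices in the second half of block $i$ minus their mean in the first half.
Define $A_i'$ in the same way from the even-numbered prices.
Apart from noise, $A_i=\int f_i\,dX$ and $A_i'=\int f_i'\,dX$ for known step functions $f_i$ and $f_i'$.
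Let $RV_d$ be the sum of the terms $A_iA_i'\Delta_i/\int f_if_i'\,dt$ after deleting the $k$ largest in absolute value.
(For the use of order statistics against jumps, see \citealp{christensen2010}.)
Then
\begin{equation}\label{step3}
\hat\omega^g=(1-\hat\gamma)\frac1n\sum_d(r_d-\bar r)^2-\hat\beta^g\,\overline{RV}+\hat\alpha^g\bar r .
\end{equation}

We work under the following conditions.

\begin{assumption}\label{ass1}
For constants $1<b\le p\le2$ and $K\ge1$:
\begin{enumerate}
\item[(a)] $(\gamma,\beta)\in\Theta$ and $|\mu|,\alpha,\omega_1,\omega_2\le K$.
\item[(b)] $\int(1+|x|^{2b})\nu(dx)\le K$ and $\sup_dE\Lambda_d^p\le K$.
\item[(c)] $(Km)^{-1}\le t_{d,j}-t_{d,j-1}\le K/m$ for all $d$ and $1\le j\le m_d$.
\item[(d)] The $\epsilon_{d,j}$, $0<j<m_d$, are i.i.d., centered, and independent of $\FF_\infty$, with $E\exp(|\epsilon_{d,j}|/K)\le2$.
\end{enumerate}
We denote the class of these models by $\mathcal P(b,p,K)$.
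\end{assumption}

\begin{assumption}\label{ass2}
The model and the instrument do not change with $n$ or $m$, $z_d$ is a function of past daily returns, and $(\gamma,\beta)$ is interior to $\Theta$.
The sequence formed by $z_d$, $S_{d-1}$, and the paths of $X-X_{d-1}$ and $\sigma$ on day $d$ is stationary and ergodic.
Finally, $s_0=\mathrm{Cov}(z_d,S_{d-1})\ne0$.
\end{assumption}

\begin{remark}\label{rem-ass}
When $\xi$ is a martingale within each day, the moment conditions of \citet{kim2023} imply Assumption \ref{ass1}(b) with $p=b$, by Doob's inequality.
Any sampling scheme with gaps $O(m^{-1})$ can be thinned to satisfy (c).
We do not need their almost sure bound on conditional moments, their uniform integrability condition, or their assumed error bound for realized volatility.
On the other hand, we use the intra-day equation \eqref{intra}, whereas their estimator uses only the daily recursion.
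We also impose (d), and we need a relevant instrument.
The leverage effect supplies one.
For $p=2$, \eqref{state} gives
\[
\mathrm{Cov}(r_d,S_d)=\beta\,\mathrm{Cov}(r_d,IV_d)-\alpha\,\mathrm{Var}(r_d).
\]
This is negative if returns are not constant and $\mathrm{Cov}(r_d,IV_d)\le0$.
In that case $z_d=\max\{-1,\min(r_{d-1}/x,1)\}$ has $s_0\neq0$ for every large $x$.
\end{remark}

For $c_0>0$, let $\cE=\{|\hat\bu|\ge c_0,\ |\hat G|\ge c_0\}$.
This event can be checked from the data.
Put
\[
a_{n,m}=n^{(1-p)/p}+\Big(\frac{\log^4m}{m}\Big)^{p-1}.
\]

\begin{theorem}\label{Thm-rate}
(i) For all $T,c_0>0$ there is $m_0$ such that, uniformly over $\mathcal P(b,p,K)$, $n\ge1$, and $m\ge m_0$,
\begin{align}
|\hat\vartheta-\vartheta|\,\1_{\cE}&=O_p(a_{n,m}),\label{rate1}\\
|\hat\omega^g-\omega^g|\,\1_{\cE}&=O_p\big(n^{(1-b)/b}+m^{-1/2}\log^3m+a_{n,m}\big).\label{rate2}
\end{align}
(ii) Suppose that Assumption \ref{ass2} also holds.
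For every sufficiently large $T$ outside a countable set, there is $c_0>0$ such that $\Pr(\cE)\to1$ as $n,m\to\infty$.
The indicators in \eqref{rate1} and \eqref{rate2} can then be dropped.
\end{theorem}

\begin{remark}\label{rem-comp}
For $p=2$, Theorem \ref{Thm-rate} gives the rates announced in Section \ref{SEC-1}.
For $p=b$, the term in $n$ is that of \eqref{old}, and the term in $m$ is at most $m^{-\min(b-1,1/2)}$ up to logarithms.
This improves on $m^{-1/4}$ when $b>5/4$.
When $p\le5/4$, our term in $m$ is not smaller than the $m^{-1/4}$ that \citet{kim2023} obtain from their assumed bound on realized volatility.
Proposition \ref{prop2} below removes this term for $\gamma$ and $\beta^g$.
Neither $b$ nor $p$ enters the estimator, so no tail index has to be estimated.
\end{remark}

The next theorem gives confidence regions for the slopes.

\begin{theorem}\label{Thm-clt}
Let Assumptions \ref{ass1} and \ref{ass2} hold with $p=2$ and any $b\in(1,2]$, and let $T$ be as in Theorem \ref{Thm-rate}(ii).
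If $n,m\to\infty$ and $n\log^8m/m^2\to0$, then
\[
\sqrt n\,(\hat\vartheta-\vartheta)\overset{d}{\to}N(0,\Sigma),
\]
where $\Sigma$ is given in \eqref{Sigma}.
Its sample analogue $\hat\Sigma$ is consistent.
If $\nu\ne0$, then $\Sigma$ is positive definite, so that $\sqrt n\,\hat\Sigma^{-1/2}(\hat\vartheta-\vartheta)\overset{d}{\to}N(0,\mathbf I_3)$.
\end{theorem}

\begin{remark}\label{rem-deg}
Let $\tilde D$ be the regression error in Theorem 1 of \citet{kim2023}.
Their asymptotic variance is a multiple of $\lim_{x\to\infty}x^{b-2}E[\tilde D^2\wedge x^2]$.
Their asymptotic bias is bounded by a multiple of $\lim_{x\to\infty}x^{b-1}E[(|\tilde D|-x)_+|\partial_\theta h|]$.
For $b<2$, both limits are zero by dominated convergence, since $|\tilde D|^b$ has a bounded conditional mean.
Their limit is therefore a point mass unless returns have four moments.
Theorem \ref{Thm-clt} gives a non-degenerate limit for the whole range of $b$.
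At $b=2$, it relaxes their condition $n=o(m^{1/2})$ to $n=o(m^2/\log^8m)$ for the slopes.
\end{remark}

Two of the slopes attain the rate $n^{(1-b)/b}$ from four returns a day.

\begin{proposition}\label{prop2}
Suppose that Assumption \ref{ass1}(a), (b), and (d) hold and that prices are observed at the end of each quarter of each day.
In \eqref{step1}, replace $\bQ_d$ by the vector of raw squared quarter-day returns.
Then $|\hat\gamma-\gamma|+|\hat\beta^g-\beta^g|=O_p(n^{(1-b)/b})$ on $\{|\hat\bu|\ge c_0\}$.
\end{proposition}

\subsection{Optimality of the rates}\label{SEC-3.3}

Lower bounds for regression with independent errors do not apply to \eqref{price}--\eqref{xi}, so we prove lower bounds inside the model.
Let $\mu=0$, let $\nu$ be a finite measure on $(-\infty,0)$ with a finite $2b$-th moment, and let $(\gamma,\beta)$ be interior to $\Theta$.
Suppose that
\begin{equation}\label{adm}
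0<\omega_2\le\gamma\omega/4,\qquad \gamma+\beta^g/\pi_0<1,\qquad\text{where }\pi_0=1-e^{-\beta\omega/\alpha^2}.
\end{equation}
Whenever $\gamma+\beta^g<1$, condition \eqref{adm} holds for all large $\omega_1$.

\begin{theorem}\label{Thm-lower}
There is a model $\PP_0$ with these parameters that satisfies Assumption \ref{ass1} with $p=2$, and Assumption \ref{ass2} with a clipped lagged return as the instrument.
For every $p\in[b,2]$, there are $K,c>0$ with the following property.
For all large $n$, all $m$, and every estimator $(\check\omega,\check\vartheta_1,\check\vartheta_2,\check\vartheta_3)$,
\begin{align*}
\sup_{\PP\in\mathcal P(b,p,K)}\PP\big(|\check\vartheta_i-\vartheta_i|\ge c\,n^{(1-p)/p}\big)&\ge\tfrac38,\qquad i=1,2,3,\\
\sup_{\PP\in\mathcal P(b,p,K)}\PP\big(|\check\omega-\omega^g|\ge c\,n^{(1-b)/b}\big)&\ge\tfrac38 .
\end{align*}
This holds even if $X$ and $\sigma$ are observed continuously.
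If the events are intersected with $\cE$, where $T$ and $c_0$ are chosen for $\PP_0$ as in Theorem \ref{Thm-rate}(ii), the bounds hold with $3/8-o(1)$ as $n,m\to\infty$.
\end{theorem}

The last statement shows that the lower bounds are not caused by weak instruments.
For $p=2$, the slope estimator is thus rate optimal when $n=O(m^2/\log^8m)$.
The intercept estimator is rate optimal when $n^{(b-1)/b}=O(\sqrt m/\log^3m)$.

\section{Conclusions}\label{SEC-4}

In the ARGI model, the tail of the jumps determines the rate for the intercept, and the tail of the volatility determines the rate for the slopes.
Truncating very short pre-averaged returns at a fixed level separates the two.
It yields Gaussian inference on persistence and leverage without a fourth moment of returns, and it allows the number of days to be almost the square of the number of daily observations.

Some questions remain open.
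We have not shown that the terms in $m$ are sharp.
The lower bound for the slopes concerns the class defined by \eqref{xi}, and it need not hold when the fluctuation is restricted further.
Finally, the results are theoretical, and we have not examined finite-sample performance or the efficient choice of $T$ and $z_d$.

\appendix
\section{Appendix}

We write $\|\cdot\|_r$ for the $L^r$ norm and $X^c=\int\sigma\,dB$.
Constants $C$ do not depend on $n$, $m$, or $d$.
In the proof of Theorem \ref{Thm-rate}(i), they depend only on $K,b,p,\Theta$, and $\chi$.
Besides the Burkholder--Davis--Gundy (BDG) inequality, we use the bound
\begin{equation}\label{expo}
\Pr\Big(\sup_t|M_t|\ge x,\ \langle M\rangle_\infty\le y\Big)\le2e^{-x^2/(2y)}
\end{equation}
for continuous local martingales starting at zero.
We also use the inequality $E|\sum W_d|^r\le C\sum E|W_d|^r$ for martingale differences and $r\in(1,2]$ \citep{vonbahr1965}.
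Applying it separately to even and odd $d$ shows that any $\cA_{d+1}$-measurable variables $W_d$ satisfy
\begin{equation}\label{vbe}
E\Big|\frac1n\sum_dW_d\Big|\le Cn^{(1-r)/r}\max_d\|W_d\|_r+\max_d\|E_{d-1}W_d\|_1 .
\end{equation}

\subsection{Proof of Proposition \ref{prop1}}

Applying $E_{d-1}$ to \eqref{intra} gives a linear Volterra equation, whose unique solution is \eqref{profile}.
Thus $h_d=\int_0^1v_0+\int x^2\nu(dx)+\rho S_{d-1}$, and \eqref{state} gives \eqref{garch}.

For (ii), Gronwall's inequality gives, within day $d$,
\[
\sup_{s\le t}\sigma_s^2\le C\Big(1+|S_{d-1}|+\sup_s|\xi_s|+\sup_{s\le t}|X_s-X_{d-1}|\Big).
\]
Stop when the integrated variance reaches a finite level, and let $y$ be the mean of the stopped integral.
If $E|S_{d-1}|<\infty$, Doob's inequality gives $y\le C(1+E|S_{d-1}|+\sqrt y)$, whatever the level.
By induction on $d$, the variables $IV_d$, $\Lambda_d$, and $S_d$ are integrable.
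Part (i) now gives $E_{d-1}S_d=\text{constant}+(\gamma+\beta^g)S_{d-1}$.
Hence $ES_d$ and $E\,IV_d$ are bounded, and $\sup_t|X_t-X_{d-1}|$ is bounded in $L^2$.
Subtract from \eqref{intra} its conditional mean and apply Gronwall's inequality again.
This shows that $\sup_u|\sigma^2_{d-1+u}-v_0(u)-v_1(u)S_{d-1}|$ is bounded in $L^p$, and hence so is $S_d-E_{d-1}S_d$.
Since $\gamma+\beta^g<1$, $S_d$ and $\Lambda_d$ are bounded in $L^p$.
\endpf

\subsection{Proof of Theorem \ref{Thm-rate}}

Put $a_m=\ell^{1-p}$ and $p'=p/(p-1)\ge2$.
Write $V\doteq V'$ if $E|V-V'|\le Ca_m$.
For $l<\varsigma$ we have $|\bar Y_l-\bar Y_{l-k}|\le T$, so $\tilde Y_{\varsigma-1}$ is an average of variables $\bar Y_l-Y_0$ with $l<\varsigma$.
Since $|\chi|\le2T$, it follows that
\begin{equation}\label{bounded}
|\tilde Y_\iota|\le T/2+2T(4k+1)/k\le11T .
\end{equation}
The variable $U_d$ is also bounded.

\begin{lemma}\label{Lemma-mom}
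Under Assumption \ref{ass1}, for $m\ge m_0$ there are bounded constants $\kappa,\kappa_3,q_0\in\mathbb R$ and $\bq\in\mathbb R^4$, not depending on $d$, such that
\begin{gather}
\|\bQ_d\|_p+\|R_d\|_{2p}\le C,\qquad \|E_{d-1}I_d(\kappa)\|_{p'}\le Ca_m,\label{m1}\\
E_{d-1}R_d\doteq\kappa,\qquad E_{d-1}R_d^2\doteq q_0+h_d,\qquad E_{d-1}\bQ_d\doteq\bq+\bv(\gamma,\beta)S_{d-1},\label{m2}\\
E_{d-1}\Gamma_d(\kappa)\doteq E_{d-1}\big[I_d(\kappa)IV_d+\kappa_3\tau_d/3\big].\label{m3}
\end{gather}
If $p=2$ and Assumption \ref{ass2} holds, then $|\bQ_d|^2$ and $R_d^4$ are uniformly integrable over $d$ and $m$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lemma-mom}.}
Shift the day to $[0,1]$, take $X_0=0$, and drop $d$ from the daily statistics.
Let $N_t$ count the jumps.
Put $\delta=2kK/m$.
This bounds the length of $2k$ consecutive sampling intervals, and $k\delta=2K/\ell$.
Let $g(i)=(1-|i+1-k|/k)_+$, which is non-zero for $0\le i\le2k-2$, and let $g_l(t)=g(l-j)$ for $t\in(t_{j-1},t_j]$.
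Then $\sum_lg_l(t)=k$.
Let $\bar\epsilon_l$ be the local average of the noise and $\hat\epsilon_l=\bar\epsilon_l-\bar\epsilon_{l-k}$.
We have
\[
\bar Y_l-\bar Y_{l-k}=\hat\epsilon_l+\int_0^1g_l\,dX,\qquad e_j:=\frac1k\sum_{l\le j}\hat\epsilon_l=\frac1k\sum_ig(j-i)\epsilon_i,\qquad e_0=e_{j_4}=0 .
\]
Let $\eta_2$ and $\eta_3$ be the second and third moments of $e_{2k}$.

\emph{Step 1: Localization.}
Put $Z_l(t)=\int_0^tg_l\,dX^c$.
Let $\zeta$ be the first time at which $\sigma_t^2>\ell$, or $N_t\ge k$, or $\max_l|Z_l(t)|\ge T/4$.
Let $\mathcal N=\{\max_l|\bar\epsilon_l|>T/8\}$.
We have $\delta\ell=2K/k$ and $k\ge\log^2m$.
So \eqref{expo}, the Poisson tail bound, and Bernstein's inequality give, for every $r$,
\begin{equation}\label{loc}
\Pr(\zeta<1)\le\Pr(\Lambda>\ell)+C_rm^{-r},\qquad \Pr(\mathcal N)\le C_rm^{-r}.
\end{equation}
In particular, $\Pr(\zeta<1)\le C\ell^{-p}$.

In Steps 2--5 we replace $\sigma_t$ by $\sigma_t\1_{\{t<\zeta\}}$ and keep the jumps and the noise.
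We compute all statistics from the resulting prices, without the caps at $\ell$ and $\sqrt\ell$, and we keep the notation.
Then \eqref{bounded} still holds, $|Z_l(t)|\le T/4$, $\Lambda\le1+\ell$, and $E\Lambda^p\le K$.

Call a variable $W$ \emph{negligible} if $E|W|^r\le C_r\ell^{-p}$ for every $r\ge2$.
Below, $W$ denotes a negligible variable that may change at each occurrence.
Sums and products of negligible variables are negligible.
So is $\Lambda/\ell$, and so is $V/\ell$ when $V$ is bounded in every $L^r$.
Since $\|W\|_{p'}\le Ca_m$, H\"older's inequality gives
\begin{equation}\label{holder}
WV\doteq0\qquad\text{whenever }\|V\|_p\le C .
\end{equation}

Let $\mathcal B$ be the set of $t$ with a jump in $[t-\delta,t)$, and redefine $\mathcal B=[0,1]$ on $\mathcal N$.
Because $\sigma$ vanishes from the $k$-th jump on,
\begin{equation}\label{badset}
\int_{\mathcal B}(1+\sigma_t^2)\,dt\le\delta N_1+k\delta\Lambda+\Lambda\1_{\mathcal N},
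\end{equation}
and the right side is negligible.
Put $D_l(t)=\hat\epsilon_l+\int_0^tg_l\,dX$.
If $t\notin\mathcal B$ and $g_l(t)\ne0$, then
\begin{equation}\label{small}
D_l(t-)=\hat\epsilon_l+Z_l(t)+O(\delta),\qquad |D_l(t-)|<T .
\end{equation}

\emph{Step 2: It\^o's formula.}
For $t\in[t_j,t_{j+1})$, let $\cH_t$ be generated by $\FF_t$, the noise of earlier days, and the $\epsilon_i$ with $i\le j+2k$.
The Brownian motion and the Poisson measure keep their defining properties in $(\cH_t)$.

Let $(j',j'')$ be one of the pairs $(j_{i-1},j_i)$, $(0,j_4)$, $(0,\iota)$, $(\iota,j_4)$.
Put $w_l=\1_{\{j'<l\le j''\}}$ and $\cI=(t_{j'},t_{j''}]$.
By the delay in the definition of $\iota$, $w_l$ is $\cH_{t_{l-4k}}$-measurable.
Both $w_l$ and $\hat\epsilon_l$ are known when the support of $g_l$ begins.
We may therefore apply It\^o's formula to each $w_l\chi(D_l(t))$.
Off $\mathcal N$, we have $k^{-1}\sum_lw_l\chi(\hat\epsilon_l)=e_{j''}-e_{j'}$.
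Writing $\tilde{\mathfrak m}$ for the compensated jump measure, we obtain
\begin{align}
\tilde Y_{j''}-\tilde Y_{j'}={}&e_{j''}-e_{j'}+\int_0^1H^w_t\,dX_t^c+\int_0^1\!\!\int F_t^w(x)\,\tilde{\mathfrak m}(dt,dx)\nonumber\\
&+\int_0^1\Big\{\mu H_t^w+\tfrac12\dot H^w_t\sigma_t^2+\int F_t^w\,d\nu\Big\}dt+W,\label{ito}
\end{align}
where
\begin{gather*}
H_t^w=\frac1k\sum_lw_lg_l(t)\chi'(D_l(t-)),\qquad \dot H_t^w=\frac1k\sum_lw_lg_l(t)^2\chi''(D_l(t-)),\\
F_t^w(x)=\frac1k\sum_lw_l\big\{\chi(D_l(t-)+g_l(t)x)-\chi(D_l(t-))\big\}.
\end{gather*}
These processes are predictable and bounded.
Write $F_t$ for $F_t^w$ when $w\equiv1$.
If $t$ is farther than $\delta$ from both ends of $\cI$, then $F_t^w=\1_{\cI}(t)F_t$.
If also $t\notin\mathcal B$, then \eqref{small} gives $H_t^w=\1_{\cI}(t)$ and $\dot H_t^w=0$.
By \eqref{badset}, the integral of $1+\sigma_t^2$ over all other $t$ is negligible.

\emph{Step 3: The jump compensators hardly depend on the state.}
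For $q=1,2,3$ and $t\in(t_{j-1},t_j]$,
\[
\int F_t^q\,d\nu=\Phi_q\big(D_j(t-),\dots,D_{j+2k-2}(t-)\big),\qquad
\Phi_q(y)=\int\Big[\frac1k\sum_i\{\chi(y_i+g(i)x)-\chi(y_i)\}\Big]^q\nu(dx).
\]
The function $\Phi_q$ is bounded and is the same for all $j$ and all days.
Its partial derivatives are bounded by $C/k$.
Its second derivative in a direction $y'$ is bounded by $Ck^{-1}\sum_iy_i'^2$.
Let $\Phi^0_{q,j}=\Phi_q(\hat\epsilon_j,\dots,\hat\epsilon_{j+2k-2})$.
By \eqref{small} and Taylor's formula,
\[
\int F_t^q\,d\nu=\Phi_{q,j}^0+\Upsilon(t)+O\Big(\delta+\frac1k\sum_{i=0}^{2k-2}Z_{j+i}(t)^2+\1_{\mathcal B}(t)\Big),
\]
where $\Upsilon(t)=\sum_i\partial_i\Phi_q(\hat\epsilon_j,\dots,\hat\epsilon_{j+2k-2})Z_{j+i}(t)$ is bounded.
BDG gives $\|Z_l(t)^2\|_r\le C_r\delta\|\Lambda\|_r$.
By Minkowski's inequality, the time integral of the remainder is negligible.

To treat $\Upsilon$, cut $[0,1]$ into intervals of length $\delta$.
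The integral of $|\Upsilon|$ over one interval has $L^r$ norm at most $C_r\delta^{3/2}\|\Lambda\|_r$.
Given all the noise, $\Upsilon(t)$ is a stochastic integral over $[t-\delta,t]$.
Hence the integrals of $\Upsilon$ over the even intervals are martingale differences, and so are those over the odd intervals.
For $r\ge2$, Burkholder's inequality gives
\[
\Big\|\sup_{u\le1}\Big|\int_0^u\Upsilon(t)\,dt\Big|\Big\|_r\le C_r(\delta^{-1/2}+\delta^{-1/r})\,\delta^{3/2}\|\Lambda\|_r\le C_r\delta\|\Lambda\|_r ,
\]
where the term $\delta^{-1/r}$ accounts for the last, incomplete interval.
So $\int_{\cI}\Upsilon\,dt$ is negligible, even though $\cI$ may be random.

For $4k\le j\le m_d-2k$, the mean $\kappa_q=E\Phi^0_{q,j}$ does not depend on $j$ or $d$.
We have shown that
\begin{equation}\label{comp}
\int_0^1\!\!\int(F_t^w)^q\,d\nu\,dt=\kappa_q|\cI|+\Xi_q^w+W,\qquad
\Xi_q^w=\sum_{j=4k}^{m_d-2k}w_j(t_j-t_{j-1})(\Phi^0_{q,j}-\kappa_q).
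\end{equation}
Put $\kappa=\mu+\kappa_1$.

\emph{Step 4: First and second moments.}
Identify $\Xi^w_q$ and $e_{j''}-e_{j'}$ with the martingales formed by their conditional expectations given $\cH_t$.
The variable $\Phi^0_{q,j}$ depends only on the $\epsilon_i$ with $|i-j|<2k$.
These are revealed after time $t_{j-4k}$, when $w_j$ is already known.
So $\Xi_q^w$ starts at zero and moves only at sampling times.
At each such time at most $4k$ of its terms change, so its jumps are bounded by $C\delta$.
Likewise, all noise variables in $e_\iota$ are revealed after $t_\varsigma$.
Thus $e_\iota$ starts at zero and has the jumps $k^{-1}g(\iota-i)\epsilon_i$, with predictable coefficients.
Its predictable variation is $\eta_2$, and the conditional mean of the sum of its cubed jumps is $\eta_3$.
The same holds for $e_{j_1},e_{j_2},e_{j_3}$.
Consequently, for any two of the martingales $\Xi$ and any of these $e$,
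\begin{equation}\label{cross}
|\langle\Xi,\Xi'\rangle_1|\le Cm\delta^2\le C/\ell,\qquad |\langle\Xi,e\rangle_1|\le C\delta .
\end{equation}

Define the $(\cH_t)$-martingale
\[
M^w=\int H^w\,dX^c+\iint F^w\,d\tilde{\mathfrak m}+\Xi_1^w+e_{j''}-e_{j'} .
\]
Its first term is bounded in $L^{2p}$ by BDG, and the other terms are bounded in every $L^r$.
Price jumps almost surely avoid the sampling times.
Hence \eqref{ito}, \eqref{comp}, and \eqref{cross} give
\begin{align}
\tilde Y_{j''}-\tilde Y_{j'}&=\kappa|\cI|+M_1^w+W,\label{approx}\\
\langle M^w\rangle_1&=\int_{\cI}\sigma_t^2\,dt+\kappa_2|\cI|+\eta^w+\Xi_2^w+W.\label{bracket}
\end{align}
Here $\eta^w$ is $\eta_2$ times the number of ends of $\cI$ inside $(0,1)$, which is a constant.
Taking $(j',j'')=(0,\iota)$ gives $\|E_{d-1}I(\kappa)\|_{p'}\le Ca_m$.
For the deterministic pairs, \eqref{holder} gives
\begin{equation}\label{second}
E_{d-1}(\tilde Y_{j''}-\tilde Y_{j'})\doteq\kappa|\cI|,\qquad
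E_{d-1}(\tilde Y_{j''}-\tilde Y_{j'})^2\doteq\kappa^2|\cI|^2+\kappa_2|\cI|+\eta^w+E_{d-1}\int_{\cI}\sigma_t^2\,dt .
\end{equation}

\emph{Step 5: Third moments.}
Let $M$ and $M'$ be the martingales for $(0,\iota)$ and $(\iota,j_4)$, with weights $w$ and $w'$.
By \eqref{approx}, $I(\kappa)=M_1+W$ and $R-\kappa-I(\kappa)=M_1'+W$.
By \eqref{bounded} and Doob's inequality, $\sup|M|$ is bounded in every $L^r$, while $\sup|M'|$ is bounded in $L^{2p}$.
So \eqref{holder} gives
\[
\tfrac13I(\kappa)^3+I(\kappa)\{R-\kappa-I(\kappa)\}^2\doteq\tfrac13M_1^3+M_1M_1'^2 .
\]
Apply It\^o's formula to $MM'^2$ and compensate the brackets.
The moment bounds just stated make all local martingale terms true martingales.
We obtain
\[
E_{d-1}[M_1M_1'^2]=E_{d-1}\Big[M_1\langle M'\rangle_1+2M_1'\langle M,M'\rangle_1+\sum_t\Delta M_t(\Delta M_t')^2\Big].
\]
The same formula holds with $M$ in place of $M'$.
Therefore $E_{d-1}[M_1^3/3+M_1M_1'^2]$ equals
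\begin{equation}\label{three}
E_{d-1}\big[M_1(\langle M\rangle_1+\langle M'\rangle_1)\big]+2E_{d-1}\big[M_1'\langle M,M'\rangle_1\big]
+E_{d-1}\sum_t\big\{\tfrac13(\Delta M_t)^3+\Delta M_t(\Delta M_t')^2\big\}.
\end{equation}

For the first term, \eqref{bracket} gives
\[
\langle M\rangle_1+\langle M'\rangle_1=IV+\kappa_2+2\eta_2+\Xi_2^w+\Xi_2^{w'}+W .
\]
The constants drop out because $E_{d-1}M_1=0$.
The terms $\Xi_2$ contribute $O(1/\ell)$ by \eqref{cross}.
So the first term is $\doteq E_{d-1}[I(\kappa)IV]$.

For the second term, $H^wH^{w'}$ and $F^wF^{w'}$ vanish unless $|t-\tau|\le\delta$.
Hence $\langle M,M'\rangle_1=-\eta_2+W$, and the second term is $\doteq0$.

In the third term, the price jumps contribute $\doteq\kappa_3E_{d-1}\tau/3$, by compensation and \eqref{comp}.
At sampling times, $\Delta M=\Delta e_\iota+O(\delta)$ and $\Delta M'=-\Delta e_\iota+O(\delta)$.
These times contribute $\frac43\eta_3+O(\delta+m\delta^3)$.

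It remains to treat $U$.
It is a polynomial in two bounded averages of the variables $\chi(D_l(1))$, $2k<l\le6k$, which involve $X$ only on $[0,3\delta]$.
Condition on all the noise and apply It\^o's formula on this interval.
The drift is bounded by $C\Lambda$.
So replacing each $D_l(1)$ by $\hat\epsilon_l$ changes $E_{d-1}U$ by at most $C\delta E_{d-1}\Lambda$.
Off $\mathcal N$, the resulting variable is $(e_{4k}-e_{2k})^2(e_{6k}-e_{4k})$.
Its mean is $-\eta_3$, since $e_{2k},e_{4k},e_{6k}$ are i.i.d.\ and centered.
Thus $E_{d-1}U\doteq-\eta_3$, and \eqref{m3} follows for the localized day.

\emph{Step 6: Removing the localization.}
Let $V$ be any of the localized increments in \eqref{approx}.
Since $\|V\|_{2p}\le C$, we have $E[V^2\1_{\{V^2>\ell\}}]\le Ca_m$.
So restoring the caps changes $\bQ$, $R$, $R^2$, and $\Gamma(\kappa)$ by at most $Ca_m$ in $L^1$.
With the caps, these statistics are bounded by $C\ell$, and they equal the original ones unless $\zeta<1$.
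Returning to the original prices therefore costs $C\ell\Pr(\zeta<1)\le Ca_m$ in $L^1$, and $C\ell\Pr(\zeta<1)^{1/p}\le C$ in $L^p$.
The bounded variables $I(\kappa)$ and $\tau$ change by negligible amounts.
Integrals of $\sigma^2$ change by at most $\Lambda_d\1_{\{\zeta<1\}}\doteq0$.
Replacing $t_{j_i}$ by $i/4$ costs $C\Lambda_d/m$.
Now \eqref{m1} and \eqref{m3} follow, and \eqref{m2} follows from \eqref{second} and \eqref{profile}.

Finally, let $p=2$ and let the law of $\Lambda_d$ be fixed.
Split $\int H^w\,dX^c$ according to whether $\sigma_t^2\le y$.
The first part is bounded in every $L^r$.
The fourth moment of the second part is at most $CE[\Lambda_d^2\1_{\{\Lambda_d>y\}}]$, which tends to zero as $y\to\infty$.
So $V^4$ is uniformly integrable.
Also $\ell^2\Pr(\zeta<1)\to0$ by \eqref{loc}.
This proves the last assertion.
\endpf

\begin{lemma}\label{Lemma-id}
The matrix $[\bv,\partial_\gamma\bv,\partial_\beta\bv]$ has rank three on $\Theta$.
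Moreover, $|y'-y|\le C|s\,\bv(y')-\bv(y)|$ for all $y,y'\in\Theta$ and $s\in\mathbb R$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lemma-id}.}
Write $y=(\gamma,\beta)$ and $y'=(\gamma',\beta')$.
We have $v_1'=\beta v_1+2\gamma u-1$, so
\begin{equation}\label{init}
v_1(0)=1,\qquad v_1'(0)=\beta-1,\qquad v_1''(0)=\beta(\beta-1)+2\gamma .
\end{equation}
Let $f$ be either $s\,v_1(\cdot\,;y')-v_1(\cdot\,;y)$ or $x_0v_1+x_1\partial_\gamma v_1+x_2\partial_\beta v_1$.
In the second case put $\beta'=\beta$.
In both cases $(\partial_u-\beta)(\partial_u-\beta')f''=0$.
Suppose that $f$ integrates to zero over each quarter.
Then it has four distinct zeros.
By Rolle's theorem, $f''$ has two zeros and $(\partial_u-\beta')f''$ has one.
The latter function is a multiple of $e^{\beta u}$, so it vanishes.
Then $f''$ is a multiple of $e^{\beta'u}$, so it vanishes too, and $f\equiv0$.
By \eqref{init}, this forces $s=1$ and $y'=y$ in the first case, and $x_0=x_2=x_1=0$ in the second.

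If the stated inequality failed, there would be a sequence along which $|s\,\bv(y')-\bv(y)|/|y'-y|\to0$.
Along it, $s$ is bounded.
By compactness and the first case, $s\to1$ and $y'-y\to0$.
A first-order expansion then contradicts the rank statement.
\endpf

The next lemma identifies the limits of the daily statistics.
With the day shifted to $[0,1]$ and $X_0=0$, define
\[
F^*(x)=2\int_0^1\chi(yx)\,dy,\qquad X_u^*=\mu u+X_u^c+\sum_{t\le u}F^*(\Delta X_t),\qquad \tau^*(y)=\tfrac12\wedge\inf\{u:|X_u|>y\},
\]
and put $\tau^*=\tau^*(T/2)$.
Right continuity gives $\tau^*>0$.

\begin{lemma}\label{Lemma-lim}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $T$ lie outside a certain countable set.
As $m\to\infty$, we have $\kappa_q\to\int(F^*)^q\,d\nu$ and, in probability uniformly in $d$,
\[
\tilde Y_{j_i}-X^*_{i/4}\to0,\qquad \tau-\tau^*\to0,\qquad \tilde Y_\iota-X^*_{\tau^*}\to0,\qquad U\to0 .
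\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lemma-lim}.}
By stationarity, it is enough to treat one day and an arbitrary sequence of admissible grids.
Bernstein's inequality and the Borel--Cantelli lemma give $\max_l|\bar\epsilon_l|\to0$ almost surely.
Also $k^{-1}\sum_i\chi(g(i)x)\to F^*(x)$.
The limit of $\kappa_q$ follows by bounded convergence.

Write $D_l=\bar Y_l-\bar Y_{l-k}$, so that
\[
\tilde Y_j=\frac1k\sum_{l\le j}D_l-\frac1k\sum_{l\le j}\{D_l-\chi(D_l)\}.
\]
The first sum is a weighted average of the $Y_i$ with $j-2k<i\le j$.
The continuous part of $X$ is uniformly continuous, and the finitely many jumps are eventually more than $\delta$ apart.
Suppose that $(t_{j-2k},t_j]$ contains no jump.
Then the first sum is $X_{t_j}+o(1)$, and each earlier jump $x$ contributes $x-F^*(x)+o(1)$ to the second.
Hence $\tilde Y_j=X^*_{t_j}+o(1)$, uniformly over such $j$.
This proves the claims for $\tilde Y_{j_i}$ and $U$.

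The functions $y\mapsto\tau^*(y)$ and $y\mapsto N_{\tau^*(y)}$ are non-decreasing.
For all but countably many $T$, both are almost surely continuous at $T/2$; we take such a $T$.
For every $y<T/2$, eventually $t_{\iota-2k}\ge\tau^*(y)$.
Right continuity of $X$ gives $\limsup t_\iota\le\tau^*$.
So $\tau\to\tau^*$.
For $y$ close to $T/2$, there is no jump in $(\tau^*(y),\tau^*]$, and there is none immediately after $\tau^*$.
Thus, eventually, $(t_{\iota-2k},t_\iota]$ contains no jump and $N_\tau=N_{\tau^*}$.
This gives the limit of $\tilde Y_\iota$.
\endpf

A star on a daily statistic denotes its limit from Lemma \ref{Lemma-lim}, evaluated at $x=\kappa^*=\mu+\int F^*d\nu$.

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm-rate}.}
Consider first $\gamma$ and $\beta^g$.
Let $\bv=\bv(\gamma,\beta)$ and $s_n=n^{-1}\sum_d(z_d-\bar z)S_{d-1}$.
By \eqref{profile}, $\|S_d\|_p+\|h_d\|_p\le C$.
Apply \eqref{vbe} and Lemma \ref{Lemma-mom} to $\bQ_d-\bq-\bv S_{d-1}$, with and without the factor $z_d$.
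This gives
\begin{equation}\label{first}
E|\hat\bu-s_n\bv|\le Ca_{n,m}.
\end{equation}
By the definition of the estimator, $|\hat s\,\bv(\hat\gamma,\hat\beta)-s_n\bv|\le2|\hat\bu-s_n\bv|$.
On $\cE$, either $|\hat\bu-s_n\bv|>c_0/2$ or $|s_n|\ge c_0/C$.
Use the boundedness of $\Theta$ in the first case and Lemma \ref{Lemma-id} in the second.
In both cases,
\[
|\hat\gamma-\gamma|+|\hat\beta-\beta|+|\hat\beta^g-\beta^g|\le C|\hat\bu-s_n\bv|/c_0=O_p(a_{n,m}).
\]

Consider next $\alpha^g$.
Define
\[
\psi_d(x)=I_d(x)(R_{d+1}^2+\alpha^gr_d)-\beta^g\Gamma_d(x)+\beta^g\kappa_3\tau_d/3 .
\]
The variable $I_d(\kappa)$ is bounded and $\cA_d$-measurable.
Lemma \ref{Lemma-mom} and \eqref{garch} therefore give
\begin{align*}
E_{d-1}\psi_d(\kappa)&\doteq E_{d-1}\big[I_d(\kappa)(q_0+h_{d+1}+\alpha^gr_d-\beta^gIV_d)\big]\\
&=(q_0+\omega^g+\gamma h_d)E_{d-1}I_d(\kappa)\doteq0,
\end{align*}
where the last step uses \eqref{m1} and H\"older's inequality.
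Since $\sum_d\tilde z_d\tau_d=0$,
\begin{equation}\label{alpha}
\hat G(\hat\alpha^g-\alpha^g)=\frac1n\sum_d\tilde z_d\big\{(\hat\beta^g-\beta^g)\Gamma_d(\bar R)-\psi_d(\bar R)\big\}.
\end{equation}
Both $\psi_d$ and $\Gamma_d$ are polynomials in $x$ of degree at most three, with coefficients bounded in $L^p$.
By \eqref{vbe}, $\bar R-\kappa$ and the averages of $\psi_d(\kappa)$ and $z_d\psi_d(\kappa)$ are $O_p(a_{n,m})$.
The difference $z_d-\tilde z_d$ does not depend on $d$ and lies in $[-1,1]$.
So the right side of \eqref{alpha} is $O_p(a_{n,m})$ on $\cE$, which proves \eqref{rate1}.

For the intercept, let $\Pi_i$ be the $i$-th term of $RV_d$, computed after subtracting the jumps from the observed prices.
The factors $\Delta_i/\int f_if_i'\,dt$ are bounded by Assumption \ref{ass1}(c).
The noises in $A_i$ and $A_i'$ are independent and centered, and \eqref{profile} is Lipschitz in $u$ with constant $C(1+|S_{d-1}|)$.
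Together with BDG, this gives
\[
\Big\|\sum_i\Pi_i\Big\|_p\le C,\qquad \Big|E_{d-1}\Big[\sum_i\Pi_i-IV_d\Big]\Big|\le Cm^{-1/2}(1+|S_{d-1}|).
\]
By \eqref{expo}, for $y\ge1$,
\[
\Pr\Big\{\max_i\Big(\int f_i\,dX^c\Big)^2>Cm^{-1/2}y\log(my)\Big\}\le\Pr(\Lambda_d>y)+y^{-2}\le Cy^{-p},
\]
and the same holds for $f_i'$.
Integrating this bound and applying Bernstein's inequality to the noise gives $E\max_i|\Pi_i|\le Cm^{-1/2}\log m$.

Suppose that the day has at most $k$ jumps.
Then at most $k$ observed terms differ from the $\Pi_i$.
So every term that survives the deletion is at most $\max_i|\Pi_i|$ in absolute value, and
\[
\Big|RV_d-\sum_i\Pi_i\Big|\le3k\max_i|\Pi_i| .
\]
More than $k$ jumps occur with probability at most $Ce^{-k}$, and $\|RV_d\|_b\le Cm$.
Thus $E|RV_d-\sum_i\Pi_i|\le Cm^{-1/2}\log^3m$, and \eqref{vbe} gives
\[
\overline{RV}-\overline{IV}=O_p(n^{(1-p)/p}+m^{-1/2}\log^3m).
\]
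Since $\|r_d\|_{2b}\le C$, \eqref{vbe} also gives $n^{-1}\sum_d(r_d-\bar r)^2-\bar h=O_p(n^{(1-b)/b})$.
Averaging \eqref{garch} gives
\[
\omega^g=(1-\gamma)\bar h-\beta^g\,\overline{IV}+\alpha^g\bar r+(h_{n+1}-h_1)/n .
\]
Comparing this with \eqref{step3} and using \eqref{rate1} proves \eqref{rate2}.

For (ii), the ergodic theorem and \eqref{first} give $\hat\bu\to s_0\bv\ne0$ in probability.
Put $z_d^*=z_d-E[z_1\tau_1^*]/E\tau_1^*$.
Lemma \ref{Lemma-lim}, \eqref{bounded}, and the ergodic theorem give $\hat G\to G=E[z_1^*I_1^*r_1]$ in probability.
Here $I^*_1$ is the martingale $X^*_u-\kappa^*u$ stopped at $\tau_1^*$.
Hence
\[
E_0[I_1^*r_1]=E_0\Big[\int_0^{\tau_1^*}\sigma_u^2\,du+\tau_1^*\int xF^*(x)\,\nu(dx)\Big].
\]
Since $E[z_1^*\tau_1^*]=0$, we get $G=E[z_1^*\int_0^{\tau_1^*}\sigma_u^2\,du]$.
As $T\to\infty$, $\tau_1^*\to1/2$, so $G\to s_0\int_0^{1/2}v_1\ne0$ by dominated convergence and \eqref{profile}.
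For large $T$, any $c_0<\min(|s_0\bv|,|G|)$ will do.
\endpf

\subsection{Proof of Theorem \ref{Thm-clt}}

Let $V_d$ be any of $\bQ_d-\bq-\bv S_{d-1}$, $R_d-\kappa$, $R_d^2-q_0-h_d$, and $\psi_d(\kappa)$, possibly multiplied by $z_d$.
By Lemma \ref{Lemma-lim} and the uniform integrability in Lemma \ref{Lemma-mom}, the daily statistics converge in $L^2$, uniformly in $d$.
Taking expectations in \eqref{m2} shows that $\bq$ and $q_0$ converge too.
Thus $\sup_d\|V_d-V_d^*\|_2\to0$, and $E_{d-1}V_d^*=0$.
Since $\sqrt n\,a_m\to0$, \eqref{vbe} with $r=2$ gives
\begin{equation}\label{transfer}
n^{-1/2}\sum_d(V_d-V_d^*)=o_p(1).
\end{equation}

Let $\mathbf J=[\bv,s_0\partial_\gamma\bv,s_0\partial_\beta\bv]$.
Since $s_n\to s_0$, Lemma \ref{Lemma-id} and the first-order conditions for \eqref{step1} give
\[
(\hat s-s_n,\hat\gamma-\gamma,\hat\beta-\beta)^\top=(\mathbf J^\top\mathbf J)^{-1}\mathbf J^\top(\hat\bu-s_n\bv)+o_p(n^{-1/2}).
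\]
Let $\bH$ be the Jacobian of $(\gamma,\beta)\mapsto(\gamma,\beta^g)$ multiplied by the last two rows of $(\mathbf J^\top\mathbf J)^{-1}\mathbf J^\top$.
Then $\bH\bv=0$, and $\bH$ has rank two because $\partial_\beta\beta^g>0$.
Expanding \eqref{alpha} around $x=\kappa$ and using \eqref{transfer}, we obtain
\[
\sqrt n(\hat\vartheta-\vartheta)=n^{-1/2}\sum_d\phi_d+o_p(1),
\]
where $\phi_d=(\phi_d^\gamma,\phi_d^\beta,\phi_d^\alpha)^\top$ and
\begin{align*}
(\phi_d^\gamma,\phi_d^\beta)^\top&=(z_d-Ez_1)\,\bH(\bQ_d^*-E\bQ_1^*),\\
G\phi_d^\alpha&=E[z_1^*\Gamma_1^*]\,\phi_d^\beta-z_d^*\psi_d^*-E[z_1^*\partial_x\psi_1^*]\,(R_d^*-\kappa^*).
\end{align*}
We have $E_{d-1}\phi_d=0$.
The only non-zero coordinate of $\phi_d-E_d\phi_d$ is the last one, which equals $-G^{-1}z_d^*I_d^*(R_{d+1}^{*2}-q_0^*-h_{d+1})$.
So
\[
\mathbf m_d=E_d\phi_d+\phi_{d-1}-E_{d-1}\phi_{d-1}
\]
is a square-integrable, stationary, ergodic martingale difference sequence.
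Its partial sums differ from those of $\phi_d$ by $O_p(1)$, and its covariance matrix is
\begin{equation}\label{Sigma}
\Sigma=E\big[\phi_1\phi_1^\top+\phi_1\phi_2^\top+\phi_2\phi_1^\top\big].
\end{equation}
For any such sequence, $n^{-1/2}\sum_d\mathbf m_d\overset{d}{\to}N(0,\Sigma)$ \citep{billingsley1961}.

To form $\hat\Sigma$, replace the starred statistics by the observed ones at $x=\bar R$, and replace $z_d^*$, $s_0$, and the parameters by $\tilde z_d$, $\hat s$, and the estimates.
Replace expectations by averages, and choose the coefficient of $\tau_d$ in $\psi_d$ so that the fitted $\psi_d$ sum to zero.
All estimated coefficients are consistent, and the daily statistics converge in $L^2$.
So the fitted values satisfy $n^{-1}\sum_d|\hat\phi_d-\phi_d|^2\to0$ in probability, and the ergodic theorem gives $\hat\Sigma\to\Sigma$.

Now let $\nu\ne0$.
We first prove the following fact for a fixed day and fixed times $u_0<u_1$.
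If
\begin{equation}\label{quad}
\mathsf a(X_{u_1}^*)^2+\mathsf bX_{u_1}^*+\mathsf c\int_0^{u_1}\sigma_u^2\,du+\mathsf d=0\quad\text{a.s.}
\end{equation}
with $\FF_{u_0}$-measurable coefficients, then $\mathsf a=0$ almost surely.
Choose a half-line, positive or negative, with positive $\nu$-mass.
For $i=0,1,2$, condition on the event that $(u_1-\eta,u_1]$ contains exactly $i$ jumps, all in that half-line.
This event is independent of $\FF_{u_1-\eta}$ and has probability of order $\eta^i$.
Since $E\Lambda_1^2<\infty$, the increments of $X^c$ and $\int\sigma^2du$ over the interval exceed a fixed level with probability $o(\eta^2)$; for $X^c$, use the splitting in Step 6 above.
So both increments tend to zero in conditional probability as $\eta\to0$.
It follows that \eqref{quad} remains true when $F^*(J_1)$, or $F^*(J_1)+F^*(J_2)$, is added to $X^*_{u_1}$.
Here $J_1$ and $J_2$ are independent extra draws from the half-line.
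The quadratic thus has three distinct roots, so $\mathsf a=0$.

Suppose that $x^\top\mathbf m_d=0$ almost surely for some $x=(x_\gamma,x_\beta,x_\alpha)^\top$.
This identity has the form \eqref{quad} with $u_0=3/4$ and $u_1=1$.
Its leading coefficient is $x_\alpha G^{-1}\beta^gz_d^*I_d^*$ plus an $\cA_{d-1}$-measurable term.
If $x_\alpha\ne0$, then $z_d^*I_d^*$ must be $\cA_{d-1}$-measurable.
Since $E_{d-1}I_d^*=0$, it is then zero, which contradicts $G\neq0$.
So $x_\alpha=0$, and $(z_d-Ez_1)\,y^\top(\bQ_d^*-E\bQ_1^*)=0$ with $y=\bH^\top(x_\gamma,x_\beta)^\top$.
If $y\ne0$, let $y_i$ be its last non-zero entry and apply the fact with $u_0=(i-1)/4$ and $u_1=i/4$.
This gives $z_d=Ez_1$ almost surely, which contradicts $s_0\ne0$.
Hence $y=0$ and $x=0$.
\endpf

\subsection{Proof of Proposition \ref{prop2}}

By It\^o's isometry and \eqref{profile}, the raw squared returns satisfy $E_{d-1}\bQ_d=\bq+\bv S_{d-1}$ exactly, for a constant vector $\bq$.
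They are bounded in $L^b$.
So \eqref{vbe} gives \eqref{first} with $n^{(1-b)/b}$ in place of $a_{n,m}$, and the argument following \eqref{first} applies unchanged.
\endpf

\subsection{Proof of Theorem \ref{Thm-lower}}

We construct two models that agree outside a rare event.
This is the usual device for heavy-tailed means \citep{devroye2016}.
Here both models must also solve \eqref{price}--\eqref{xi} with a non-negative variance.

\emph{Step 1: One day with a given mean profile.}
Let $\pi(y)=\Pr\{\inf_{s\le y}(\beta s-\alpha B_s)>-\omega/2\}$.
This function is continuous, and $\pi_0\le\pi\le1$ by the hitting probability of Brownian motion with drift.
Given a continuous positive function $f$ on $[0,1]$, define $A$ by $\int_0^{A(u)}\pi=\int_0^uf$.
Set $\sigma_u^2=A'(u)$ until $\beta A(u)-\alpha\int_0^u\sqrt{A'}\,dB$ first hits $-\omega/2$, and set $\sigma_u^2=0$ afterwards.
By a time change,
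\begin{equation}\label{day}
E\sigma_u^2=A'(u)\pi(A(u))=f(u),\qquad \sigma_u^2\le f(u)/\pi_0,\qquad \beta IV-\alpha r\ge-\omega/2 .
\end{equation}
The last inequality holds because $\mu=0$ and the jumps are negative.
We call this an $f$-day.

\emph{Step 2: The model $\PP_0$.}
The function $f=v_0+v_1S$ solves
\begin{equation}\label{forcing}
f(u)=S(1-u+\gamma u^2)+\gamma\omega_1u^2-(\omega_2+\alpha\bar\mu)u+\beta\int_0^uf .
\end{equation}
If $S\ge\omega/2$, the part before the integral is at least $3\gamma S/4-\omega_2>0$, because $\bar\mu\le0$.
So $f>0$.
Let day $d$ be a $(v_0+v_1S_{d-1})$-day, and define $S_d$ by \eqref{state}.
Then $S_d\ge\omega/2$ by \eqref{day}, so the construction continues.
Define $\xi$ by \eqref{intra}.
Since \eqref{profile} holds, so does \eqref{xi}.

By \eqref{day}, for $r\in(1,2]$,
\begin{equation}\label{drift}
\|S_d\|_r\le(\gamma+\beta^g/\pi_0)\|S_{d-1}\|_r+C\big(1+\|S_{d-1}\|_r^{1/2}\big).
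\end{equation}
So $\limsup_d\|S_d\|_2\le C$ from every starting point.
The chain $(S_d)$ is Feller, because $A(1)$ is continuous in $S_{d-1}$.
It therefore has an invariant law, and every invariant law has a finite second moment.
Take an ergodic invariant law.
The daily paths are functions of $S_{d-1}$ and of i.i.d.\ daily inputs, so they are stationary and ergodic, and $E\Lambda_d^2<\infty$.

It remains to check the instrument.
Given $S_{d-1}$, the pair formed by the continuous return and $IV_d$ has the law of $(B_{A(1)\wedge\varrho},A(1)\wedge\varrho)$, where $\varrho$ is the time at which $\beta s-\alpha B_s$ hits $-\omega/2$.
The jumps of the day are independent of $IV_d$.
Since $B_\varrho>0$ on $\{\varrho<\infty\}$, optional stopping gives
\[
E_{d-1}[(r_d-\bar\mu)IV_d]=\int_0^{A(1)}E[B_s\1_{\{s<\varrho\}}]\,ds=-\int_0^{A(1)}E[B_\varrho\1_{\{\varrho\le s\}}]\,ds\le0 .
\]
By Remark \ref{rem-ass}, Assumption \ref{ass2} holds.

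\emph{Step 3: The model $\PP_1$.}
Put
\[
\lambda_n=\frac1{8(n+1)},\qquad y_n=n^{1/(2b)},\qquad \varepsilon=c_1n^{(1-p)/p},
\]
where $c_1>0$ is small.
Multiply $\gamma,\beta,\alpha,\omega_2$, and $S_0$ by $1+\varepsilon$, and keep $\omega_1$.
Then $\omega$ is multiplied by $1+\varepsilon$, the function $\pi$ is unchanged, and \eqref{adm} holds for large $n$.
Add independent jumps of size $-y_n$ at rate $\lambda_n$.
This increases $\int(1+|x|^{2b})\nu(dx)$ by $1/8$.

Let $S_d^1$ be the state under the new parameters.
As long as the price path is that of $\PP_0$,
\[
S_d^1=(1+\varepsilon)\{S_d+\gamma(S_{d-1}^1-S_{d-1})\}.
\]
Along that path, $S_d^1\ge(1+\varepsilon)S_d$ and $\|S_d^1-S_d\|_2\le C\varepsilon$.
Let $f^0$ and $f^1$ be the solutions of \eqref{forcing} for the current day, under the old and the new parameters and states.
The part of \eqref{forcing} before the integral is multiplied by at least $1+\varepsilon$, and $\beta$ increases.
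Hence, along the path of $\PP_0$,
\[
f^1\ge f^0,\qquad \big\|\sup_u(f^1-f^0)\big\|_2\le C(\varepsilon+\lambda_ny_n).
\]

At the opening of each day, toss an independent coin with success probability $\lambda_n$.
The coin of day $d$ is $\FF_{d-1}$-measurable and independent of $\cA_{d-1}$.
Suppose that no success and no extra jump has occurred before day $d$.
If the coin fails, use the $f^0$-day of $\PP_0$.
If it succeeds, use an $f^\dagger$-day, where
\[
f^\dagger=f^0+(f^1-f^0)/\lambda_n>0 .
\]
On all days after a success or an extra jump, use $f^1$-days.
In every case $S_d^1\ge(1+\varepsilon)\omega/2$, and $E_{d-1}\sigma^2_{d-1+u}=f^1(u)$.
So the resulting model $\PP_1$ satisfies \eqref{price}--\eqref{xi} with the new parameters.

The profile used on day $d$ is at most $f^1$, unless it is $f^\dagger$.
The contribution of $f^\dagger$ to the $p$-th moment of the supremum of the profile is at most
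\[
C(\lambda_n+\varepsilon^p\lambda_n^{1-p}+\lambda_ny_n^p)\le C .
\]
So \eqref{drift} holds with $r=p$ for $S_d^1$ and the new parameters.
Thus $\sup_dE\Lambda_d^p\le C$, and $\PP_0,\PP_1\in\mathcal P(b,p,K)$ for some $K$ that does not depend on $n$.

\emph{Step 4: Conclusion.}
The paths of $(X,\sigma)$ in the two models coincide over the $n+1$ days, except with probability at most $2(n+1)\lambda_n=1/4$.
We use the same noise in both.
Since $\rho$ increases in $\gamma$ and $\beta$, each slope is multiplied by at least $1+\varepsilon$.
The intercept changes by
\[
\{1-(1+\varepsilon)\gamma\}\lambda_ny_n^2+O(\varepsilon+\lambda_ny_n).
\]
Here $\lambda_ny_n^2$ is of order $n^{(1-b)/b}$, and $\varepsilon\le c_1n^{(1-b)/b}$ because $b\le p$.
For small $c_1$ and some $c>0$, each of the four parameters therefore differs between the two models by at least $2c$ times its stated rate.

Fix one parameter.
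Let $\mathcal D_i$ be the event that the estimator misses its value under $\PP_i$ by at least $c$ times the rate.
At least one of $\mathcal D_0$ and $\mathcal D_1$ always occurs.
For any event $\cE'$ determined by the data,
\[
\PP_0(\mathcal D_0\cap\cE')+\PP_1(\mathcal D_1\cap\cE')\ge\PP_0(\mathcal D_0\cap\cE')+\PP_0(\mathcal D_1\cap\cE')-\tfrac14\ge\PP_0(\cE')-\tfrac14 .
\]
Taking $\cE'$ to be the whole space gives the bound $3/8$.
Taking $\cE'=\cE$ and applying Theorem \ref{Thm-rate}(ii) gives $3/8-o(1)$.
\endpf

\end{document}
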